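# A Quantum Interior Point Method for Semidefinite Optimization with Amortized Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum interior point methods for semidefinite optimization over $n\times n$ matrices take about $\sqrt n$ steps, and run a quantum linear system algorithm about $n^2$ times to read each step. We show that these two factors need not multiply. Our method follows the whole central path with $\widetilde{\mathcal O}(n^2)$ runs, which up to logarithms is the price of reading one Newton direction. This count is nearly optimal among methods that follow the path using only the output of the solver. The method returns an exactly feasible $\epsilon$-optimal primal-dual solution with $\widetilde{\mathcal O}(n^3\kappa)$ QRAM accesses and $\widetilde{\mathcal O}(n^4)$ arithmetic operations, where $\kappa$ bounds the conditioning of its Newton systems. The corresponding bounds of Augustino, Nannicini, Terlaky and Zuluaga are $\widetilde{\mathcal O}(n^{3.5}\kappa^2/\epsilon)$ and $\widetilde{\mathcal O}(n^{4.5})$.

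## 1 Introduction

We study how much tomography a quantum interior point method (QIPM) needs to solve a semidefinite optimization problem (SDOP). Let $\mathcal S^n$ denote the real symmetric $n\times n$ matrices, and write $U\bullet V=\operatorname{tr}(U^\top V)$. Given $b\in\mathbb R^m$, $C\in\mathcal S^n$ and linearly independent $A^{(1)},\dots,A^{(m)}\in\mathcal S^n$, the primal and dual problems are
$$
\inf\{C\bullet X: A^{(i)}\bullet X=b_i\ \forall i,\ X\succeq0\},\qquad
\sup\Big\{b^\top y:\sum_i y_iA^{(i)}+S=C,\ S\succeq0\Big\}.\tag{1}
$$
We assume that both are strictly feasible, and call a feasible triple $(X,y,S)$ *$\epsilon$-optimal* if $X\bullet S\le n\epsilon$. The case of interest is the dense one with $m=\Theta(n^2)$.

A QIPM obtains each Newton direction as a quantum state from a quantum linear system algorithm (QLSA), and converts it into numbers by tomography. We refer to one run of the QLSA as a *solver call*. Reading a state of dimension $n^2$ takes $\widetilde\Theta(n^2)$ calls even at constant Euclidean accuracy [2], so $\sqrt n$ steps take about $n^{2.5}$ calls. Yet the final answer is no larger than a single Newton direction. This raises our question: *does a QIPM have to pay separately for reading each of its steps?*

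### 1.1 Literature Review

Kerenidis and Prakash [3] proposed the first QIPM. Our starting point is the inexact-feasible QIPM (IF-QIPM) of Augustino, Nannicini, Terlaky and Zuluaga [1]. It writes the Newton system in bases of the nullspace and the rowspace of the constraints, so that tomography errors cannot destroy feasibility. It uses $\widetilde{\mathcal O}(n^{3.5}\kappa^2/\epsilon)$ accesses to quantum random access memory (QRAM) and $\widetilde{\mathcal O}(n^{4.5})$ arithmetic operations.

Mohammadisiahroudi, Augustino, Sampourmahani and Terlaky [4] improved the dependence on precision and conditioning by iterative refinement, with the IF-QIPM as a subroutine. Huang, Jiang, Song, Tao and Zhang [5] gave a dual method with running time $(mn^{1.5}+n^3)\operatorname{poly}(\kappa,\log(mn/\epsilon))$. All of these methods read a complete direction in every iteration, and the bounds in [1, 4, 5] are at least $n^{3.5}$ when $m=\Theta(n^2)$. For linear optimization with many more constraints than variables, Apers and Gribling [6] avoid QLSAs altogether.

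We borrow several ideas. The parametrization of the iterates in Section 3 is that of Permenter's geodesic method [7]. Steering by the gradient of a smoothed maximum comes from robust interior point methods [8, 9], and comparing iterates at dyadic time lags is a device of their classical data structures [10]. Our linear solver is a variant of the kernel methods of Lin and Tong [11] and Dalzell [12]. Our readout combines interference with a reference state, as in [2], with the use of matrix concentration in tomography, as in [13].

### 1.2 Contributions of this paper

We answer the question in the negative. In the input model of [1], our QIPM returns an exactly feasible $\epsilon$-optimal solution with
$$
\widetilde{\mathcal O}(n^2)\ \text{solver calls},\qquad \widetilde{\mathcal O}(n^3\kappa)\ \text{QRAM accesses},\qquad \widetilde{\mathcal O}(n^4)\ \text{arithmetic operations}
$$
(Theorem 2). Here $\widetilde{\mathcal O}$ hides polylogarithmic factors in $n$, $\kappa$ and the ratio of the initial to the final duality gap. For $\kappa\le n$, the total time is nearly linear in the size of the dense input. Theorem 3 shows that the number of solver calls is optimal up to logarithms, if the path is followed without classical access to the data. As in earlier work, $\kappa$ refers to the systems that the algorithm itself meets; see Section 7.3.

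The proof has three ingredients.

1. We store only a scaling matrix, and solve the *transpose* of the nullspace system of [1]. Its solution lies in the scaled space, so readout errors are not magnified by $\kappa$.
2. The method needs this solution only in operator norm. We give a readout for that norm whose cost is proportional to a bound on the Frobenius norm of the matrix being read.
3. We read *differences* between solutions at different iterations, and form these differences before measuring. The total cost is then proportional to the length of the path.

Section 2 contains the quantum subroutines. Sections 3 and 4 describe the iterates and their linear systems, and Section 5 analyzes one step. Section 6 presents the algorithm, and Section 7 gives its complexity and the lower bound.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the Schatten norms. Let $N=n(n+1)/2$ and assume $1\le m<N$. The map $\operatorname{svec}:\mathcal S^n\to\mathbb R^N$ is the usual isometry, $\operatorname{smat}$ is its inverse, and $(G\otimes_sG)\operatorname{svec}(U)=\operatorname{svec}(GUG^\top)$.

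We use the input model of [1]. The matrix $\mathcal A_s$ has rows $\operatorname{svec}(A^{(i)})^\top$, and the columns of $Q_2$ are a basis of its nullspace. Both are scaled to have norm at most $1$. They are stored in a classical-write, quantum-read QRAM, together with $b$ and $c=Q_2^\top\operatorname{svec}(C)$. We are given a strictly feasible $(X_0,y_0,S_0)$ with
$$
\|X_0^{1/2}S_0X_0^{1/2}-\nu_0I\|_F\le\gamma\nu_0,\qquad \nu_0=\frac{X_0\bullet S_0}{n},\qquad\gamma=\frac1{20},\tag{2}
$$
and a tolerance $0<\epsilon<\nu_0$. A spectral decomposition of an $n\times n$ matrix counts as $\mathcal O(n^3)$ arithmetic operations.

### 2.1 Useful results on block-encoded matrices

An *$\alpha$-encoding* of a real matrix or column vector $B$ is a unitary whose top left block is $B/\alpha$, where $\alpha$ is known. A use of an encoding may be controlled or inverted.

**Proposition 1** ([14, Lemmas 50, 52, 53 and Theorems 30, 31]). *The following can be done to error $\xi$, with overhead polylogarithmic in the dimensions and in $1/\xi$.*

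*(a) A matrix $B$ stored in QRAM has a $\|B\|_F$-encoding of cost $\widetilde{\mathcal O}(1)$. Storing $B$ takes time nearly linear in its size.*

*(b) Encodings of transposes, blocks, products, tensor products, sums and concatenations take $\mathcal O(1)$ uses of the encodings of the operands. Normalizations multiply in products, and add in sums and concatenations.*

*(c) If $\|B\|\le\rho$, then $\widetilde{\mathcal O}(1+\alpha/\rho)$ uses of an $\alpha$-encoding of $B$ give a $2\rho$-encoding of $B$.*

*(d) If the nonzero singular values of $B$ are at least $\sigma$, then $\widetilde{\mathcal O}(\alpha/\sigma)$ uses of an $\alpha$-encoding of $B$ give an $\mathcal O(1)$-encoding of the orthogonal projector onto $\ker B$.*

The matrix converting $\operatorname{vec}$ to $\operatorname{svec}$ is explicit and $2$-sparse, so it has an $\mathcal O(1)$-encoding of cost $\widetilde{\mathcal O}(1)$ [14, Lemma 48]. We therefore pass freely between the two.

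We nest these constructions only to constant depth. A singular value transformation with $d$ uses turns an input error $\xi$ into an error of at most $4d\sqrt\xi$ [14, Lemma 22]. Hence $\xi=1/\operatorname{poly}(n,\kappa,\nu_0/\epsilon)$ changes the joint distribution of all our estimates by at most $1/(2n)$ in total variation. We add this to the failure probability and treat encodings as exact.

Define
$$
\phi(x)=\frac{x}{1+\|x\|^2}.
$$
With $s=\|x\|^2$, the Jacobian of $\phi$ is symmetric with eigenvalues $1/(1+s)$ and $(1-s)/(1+s)^2$. Thus $\phi$ is $1$-Lipschitz.

**Lemma 1** (Solution of linear systems). *Let $B$ be square with $\|B^{-1}\|\le\kappa$. Then $\widetilde{\mathcal O}(\kappa)$ uses of $\mathcal O(1)$-encodings of $B$ and of a vector $w$ give an $\mathcal O(1)$-encoding of $\phi(B^{-1}w)$.*

*Proof.* Put $x=B^{-1}w$ and $B'=[\,B\ \ {-w}\,]$. Since $B'B'^\top\succeq BB^\top$, the nonzero singular values of $B'$ are at least $1/\kappa$. Its kernel is spanned by $(x,1)$, so the last column of the projector onto the kernel is $(x,1)/(1+\|x\|^2)$. Apply Proposition 1(b) and (d). ∎

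From now on, a *solver call* is one use of the encoding in Lemma 1. The unknown factor $1+\|x\|^2$ will never have to be estimated.

### 2.2 Extracting a matrix in operator norm

**Lemma 2** (Readout). *Let $Y\in\mathcal S^n$ satisfy $\|Y\|_F\le\rho$, and let $0<\eta\le\rho\le\alpha$. With*
$$
\widetilde{\mathcal O}\big(n\,\alpha\rho\,\eta^{-2}\log(2/\beta)\big)
$$
*uses of an $\alpha$-encoding of $\operatorname{vec}(Y)$, one can compute $\overline Y\in\mathcal S^n$ such that $\|\overline Y-Y\|\le\eta$ with probability at least $1-\beta$. The additional cost is $\widetilde{\mathcal O}(n)$ per use.*

*Proof.* Pad $Y$ with zeros so that $n$ is a power of two. For bit strings $u,v$ of length $\log_2n$, define signed permutation matrices by
$$
B_{uv}e_j=(-1)^{v\cdot j}e_{j\oplus u}.
$$
The $n^2$ vectors $\operatorname{vec}(B_{uv})/\sqrt n$ form an orthonormal basis, the Bell basis. A layer of CNOT gates followed by a layer of Hadamard gates maps it to the standard basis.

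By Proposition 1(c), $\widetilde{\mathcal O}(\alpha/\rho)$ uses give a $2\rho$-encoding of $\operatorname{vec}(Y)$. Follow it by this change of basis. With all ancillas zero, the amplitude of $(u,v)$ is then
$$
\psi_{uv}=\frac{B_{uv}\bullet Y}{2\rho\sqrt n}.
$$

Prepare a control qubit in the state $|+\rangle$. On control $1$, run this circuit. On control $0$, prepare the uniform superposition over $(u,v)$ with ancillas zero. Apply a Hadamard gate to the control and measure everything. The outcome $(\pm,u,v)$ with ancillas zero has probability $\frac14(1/n\pm\psi_{uv})^2$.

For this outcome set $Z=\pm2\rho\sqrt n\,B_{uv}$, and for all other outcomes set $Z=0$. Then
$$
\mathbb EZ=\sum_{u,v}\frac{\psi_{uv}}{n}\,2\rho\sqrt n\,B_{uv}=\sum_{u,v}\frac{B_{uv}\bullet Y}{n}B_{uv}=Y .
$$
The symmetric part of $Z$ also has mean $Y$, and it is always within $3\rho\sqrt n$ of $Y$ in operator norm.

The matrix Hoeffding inequality [15, Theorem 1.3] applies to the average of $K$ independent, centered, symmetric $n\times n$ matrices of norm at most $L$. It says that this average has norm at least $\eta$ with probability at most $2n\exp(-K\eta^2/(8L^2))$. So it suffices to average $K=\lceil72n\rho^2\eta^{-2}\ln(2n/\beta)\rceil$ samples. Each sample costs $\widetilde{\mathcal O}(\alpha/\rho)$ uses and has $\mathcal O(n)$ nonzero entries. ∎

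## 3 Primal and Dual SDOPs and the Central Path

A *frame* is a pair $(R,\nu)$ with $R\in\mathbb R^{n\times n}$ nonsingular and $\nu>0$. To a frame and a matrix $D\in\mathcal S^n$ we associate
$$
X=\sqrt\nu\,R(I+D)R^\top,\qquad S=\sqrt\nu\,R^{-\top}(I-D)R^{-1}.\tag{3}
$$
Let $\mathcal L=\{U\in\mathcal S^n:A^{(i)}\bullet U=0\ \forall i\}$. The subspaces $R^{-1}\mathcal LR^{-\top}$ and $R^\top\mathcal L^\perp R$ are orthogonal complements. Denote the projectors onto them by $\Pi$ and $\Pi^\perp$, respectively.

**Lemma 3.** *For each frame there is exactly one $D$ for which the pair (3) satisfies the linear constraints of (1). If*
$$
X'=\sqrt\nu R(I+U)R^\top,\qquad S'=\sqrt\nu R^{-\top}(I-V)R^{-1}
$$
*is any pair satisfying these constraints, then*
$$
D=\Pi^\perp U+\Pi V.\tag{4}
$$

*Proof.* The constraints say that $X-X'\in\mathcal L$ and $S-S'\in\mathcal L^\perp$. Equivalently, $\Pi^\perp(D-U)=0$ and $\Pi(D-V)=0$. ∎

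We call this $D$ the *Newton direction* of the frame, and call the frame *centered* if $\|D\|\le\gamma$. For a centered frame, the pair (3) is strictly feasible and
$$
XS=\nu R(I-D^2)R^{-1}.\tag{5}
$$
The eigenvalues of $XS$ therefore lie in $[(1-\gamma^2)\nu,\nu]$. When $D=0$, the pair is on the central path.

We start from $R_0=\nu_0^{-1/4}X_0^{1/2}$. For the pair $(X_0,S_0)$ we have $U=0$, and $\|V\|_F\le\gamma$ by (2). Hence
$$
\|D_0\|_F\le\gamma.\tag{6}
$$

## 4 Newton Linear Systems for the QIPM

For a frame $(R,\nu)$, put $\mu_1=\|R^{-1}\|^2$, $\mu_2=\|R\|^2$, and
$$
M=[\,M_1\ \ M_2\,],\qquad M_1=\frac{(R^{-1}\otimes_sR^{-1})Q_2}{\mu_1},\qquad M_2=-\frac{(R^\top\otimes_sR^\top)\mathcal A_s^\top}{\mu_2}.\tag{7}
$$
The two blocks have full column rank and norm at most $1$, and their ranges are orthogonal complements. So $M$ is nonsingular and $\|M\|\le1$.

Up to the normalization of its blocks, $M$ is the nullspace Newton matrix of [1]. Indeed, if $R=W^{1/2}$ for a Nesterov-Todd scaling matrix $W$, the two differ only by the left factor $I\otimes_sW^{1/2}SW^{1/2}$, which is well conditioned near the central path.

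Our algorithm takes a number $\kappa$ as input. We call a run *admissible* if $\|M^{-1}\|\le\kappa$ at every frame that it visits.

**Proposition 2.** *Let $(R,\nu)$ be a centered frame with $\|M^{-1}\|\le\kappa$, and let $R$ and $R^{-1}$ be stored in QRAM. Then $M$ has an $\mathcal O(1)$-encoding of cost $\widetilde{\mathcal O}(n)$. Moreover, one solver call for $M^\top$, of cost $\widetilde{\mathcal O}(n\kappa)$, gives an $\mathcal O(\sqrt n)$-encoding of $\operatorname{svec}(D^\circ)$, where*
$$
D^\circ=\frac{D}{1+\|D\|_F^2/n}.
$$

*Proof.* Each of $Q_2$, $\mathcal A_s$, $R/\|R\|$ and $R^{-1}/\|R^{-1}\|$ has norm at most $1$ and Frobenius norm at most $n$. By Proposition 1(a) and (c), each has a $2$-encoding of cost $\widetilde{\mathcal O}(n)$. Part (b) combines these into an encoding of $M$.

The linear constraints of (1) are $Q_2^\top\operatorname{svec}(S)=c$ and $\mathcal A_s\operatorname{svec}(X)=b$. Put
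$$
e=\frac{\operatorname{svec}(I)}{\sqrt n},\qquad x=\frac{\operatorname{svec}(D)}{\sqrt n},\qquad \hat c=\frac{c}{\mu_1\sqrt{n\nu}},\qquad \hat b=\frac{b}{\mu_2\sqrt{n\nu}}.
$$
Substituting (3) into the constraints gives $M_1^\top(e-x)=\hat c$ and $M_2^\top(e+x)=-\hat b$. In particular $\|\hat b\|,\|\hat c\|\le1+\gamma$, and
$$
M^\top x=\begin{pmatrix}M_1^\top e-\hat c\\-M_2^\top e-\hat b\end{pmatrix}.\tag{8}
$$
The vectors $\hat b,\hat c$ are known multiples of stored vectors, and $e$ is a fixed unit vector. So the right-hand side of (8) has an $\mathcal O(1)$-encoding of cost $\widetilde{\mathcal O}(n)$. Lemma 1 now gives an $\mathcal O(1)$-encoding of $\phi(x)=\operatorname{svec}(D^\circ)/\sqrt n$. ∎

## 5 Technical Results

Let $p$ be the smallest even integer with $p\ge\max\{2,\log_2n\}$, so that $n^{1/p}\le2$. Set
$$
h=\frac1{640p},\qquad\delta=\frac1{3200p},\qquad\theta=\frac{h}{20\sqrt n}.
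$$
A step is given by a matrix $H\in\mathcal S^n$ with $\|H\|_F\le h$. It replaces the frame $(R,\nu)$ by
$$
R^+=Re^{H/2},\qquad\nu^+=e^{-2\theta}\nu.\tag{9}
$$
Let $D^+$ be the Newton direction of the new frame. The first lemma says that the step subtracts $H$ from $D$, up to a smaller disturbance.

**Lemma 4.** *If $(R,\nu)$ is centered, then $D^+=D-H+E$ with $\|E\|_F\le h/4$. In particular, $\|D^+-D\|_F\le2h$.*

*Proof.* Express the old pair (3) in the new frame. In the notation of Lemma 3, with $K=H-\theta I$ and $K'=H+\theta I$,
$$
I+U=e^{-K/2}(I+D)e^{-K/2},\qquad I-V=e^{K'/2}(I-D)e^{K'/2}.
$$
Both $K$ and $K'$ have Frobenius norm at most $\eta=21h/20$. We have
$$
U-(D-H)=(e^{-K}-I+K)+(e^{-K/2}De^{-K/2}-D)+\theta I .
$$
Expanding the exponentials bounds the Frobenius norms of the three terms by $e^\eta-1-\eta$, $\|D\|(e^\eta-1)$ and $h/20$. Since $h\le1/1280$, their sum is at most
$$
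\eta^2+\gamma(\eta+\eta^2)+\frac h{20}\le\frac h8 .
$$
The same calculation with $K'$ gives $\|V-(D-H)\|_F\le h/8$. By (4), with the projectors of the new frame,
$$
E=\Pi^\perp\big(U-(D-H)\big)+\Pi\big(V-(D-H)\big),
$$
and the claim follows. ∎

The second lemma shows that an estimate of $D^\circ$ in operator norm is enough to choose $H$.

**Lemma 5.** *Suppose that $\|D\|_p\le\gamma$ and that $\overline D\in\mathcal S^n$ satisfies $\|\overline D-D^\circ\|\le\delta$. Take*
$$
H=h\,\frac{\overline D^{\,p-1}}{\|\overline D^{\,p-1}\|_F},\tag{10}
$$
*with $H=0$ if $\overline D=0$. Then $\|D^+\|_p\le\gamma$.*

*Proof.* Let $a=\|D\|\le\gamma$ and $Y=D^+-D$. By Lemma 4, $Y=E-H$ and $\|Y\|_F\le2h$. If $a\le\gamma/4$, then
$$
\|D^+\|_p\le n^{1/p}(\gamma/4+2h)\le\gamma .
$$
So assume $a>\gamma/4=1/80$.

We first compare $H$ with $D^{p-1}$. Put $G=(1+\|D\|_F^2/n)\overline D$. Then $\|G-D\|\le2\delta$, and (10) is unchanged if $\overline D$ is replaced by $G$. For $q=2(p-1)\ge p$ we get
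$$
\|G-D\|_q\le4\delta\le\frac{\|D\|_q}{10p}.
$$
Expand $G^{p-1}=(D+(G-D))^{p-1}$ into words. By Hölder's inequality, the Frobenius norm of a word is at most the product of the Schatten $q$-norms of its $p-1$ letters. Since $\|D\|_q^{p-1}=\|D^{p-1}\|_F$,
$$
\|G^{p-1}-D^{p-1}\|_F\le(e^{1/10}-1)\|D^{p-1}\|_F\le\tfrac18\|D^{p-1}\|_F .
$$
Therefore $H/h$ is within $1/4$ of $D^{p-1}/\|D^{p-1}\|_F$ in Frobenius norm. Together with $\|E\|_F\le h/4$, this gives
$$
D^{p-1}\bullet Y\le-\frac h2\|D^{p-1}\|_F\le-\frac h2a^{p-1}.\tag{11}
$$

Now expand $\operatorname{tr}(D+Y)^p$ into words. In a word with $j\ge2$ letters $Y$, bound two of them in Frobenius norm and all other letters in operator norm. Its trace is then at most $a^{p-j}(2h)^j$. Put $t=2ph/a$, so that $t\le1/4$. By (11),
$$
\operatorname{tr}(D+Y)^p-\operatorname{tr}D^p\le-\frac{ph}{2}a^{p-1}+a^p\sum_{j\ge2}\frac{t^j}{j!}\le a^p\Big(-\frac t4+t^2\Big)\le0 .
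$$
As $p$ is even, $\|D^+\|_p\le\|D\|_p\le\gamma$. ∎

## 6 A Quantum Interior Point Method with Amortized Tomography

By Proposition 2 and Lemma 2, reading $D^\circ$ from scratch costs $\widetilde{\mathcal O}(n^2)$ solver calls, because its Frobenius norm may be of order $\sqrt n$. Its change over $\ell$ iterations has Frobenius norm at most $\ell$, and costs only $\widetilde{\mathcal O}(n^{1.5}\ell)$ calls to read. We choose the lags so that their average is logarithmic and only logarithmically many errors accumulate.

Let $\Lambda$ be the power of two with $\sqrt n/2<\Lambda\le\sqrt n$. Set $\ell_k=\gcd(k,\Lambda)$, so that $\ell_0=\Lambda$, and let
$$
T=\Big\lceil\frac{\ln(2\nu_0/\epsilon)}{2\theta}\Big\rceil=\widetilde{\mathcal O}(\sqrt n).
$$
We write $D_k$ for the Newton direction of $(R_k,\nu_k)$. Every readout is run with failure probability $\beta$, which is fixed in Section 7.

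> **Algorithm 1: QIPM with amortized tomography**
>
> **Input:** $(X_0,y_0,S_0)$ satisfying (2), $\epsilon$ and $\kappa$. Set $R_0=\nu_0^{-1/4}X_0^{1/2}$.
>
> **Phase 1.** For $k=0,\dots,T-1$:
> 1. Store $R_k$ and $R_k^{-1}$ in QRAM, and keep the earlier frames.
> 2. If $\ell_k=\Lambda$, let $Y_k=D_k^\circ$. Otherwise let $Y_k=D_k^\circ-D^\circ_{k-\ell_k}$. Encode $Y_k$ by Propositions 2 and 1(b).
> 3. Read an estimate $\overline Y_k$ by Lemma 2, with $\rho=\ell_k$ and $\eta=\delta/p$.
> 4. If $\ell_k=\Lambda$, set $\overline D_k=\overline Y_k$. Otherwise set $\overline D_k=\overline D_{k-\ell_k}+\overline Y_k$.
> 5. Compute $H$ from $\overline D_k$ by (10), and compute $(R_{k+1},\nu_{k+1})$ by (9).
>
> **Phase 2.** Recover a solution from $(R_T,\nu_T)$ by Proposition 3.

### 6.1 Polynomial convergence

**Theorem 1.** *We have $\epsilon/4\le\nu_T\le\epsilon/2$. The probability that Phase 1 is admissible and visits a frame that is not centered is at most $T\beta$.*

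*Proof.* The first claim follows from the choice of $T$ and from $e^{-2\theta}\ge1/2$.

Call readout $j$ *accurate* if $\|\overline Y_j-Y_j\|\le\delta/p$. Suppose that readouts $0,\dots,k-1$ are accurate, and let $j<k$. If $\ell_j<\Lambda$, then $\ell_{j-\ell_j}\ge2\ell_j$. Unwinding step 4 therefore writes $\overline D_j-D_j^\circ$ as a sum of at most $1+\log_2\Lambda\le p$ readout errors. Hence $\|\overline D_j-D_j^\circ\|\le\delta$. Induction from (6), using Lemmas 4 and 5, now gives
$$
\|D_j\|_p\le\gamma\quad(j\le k),\qquad\|D_{j+1}-D_j\|_F\le2h\quad(j<k).\tag{12}
$$

We check that (12) implies $\|Y_k\|_F\le\ell_k$. If $\ell_k=\Lambda$, then $\|Y_k\|_F\le\gamma\sqrt n\le\Lambda$. Otherwise, since $\phi$ is $1$-Lipschitz,
$$
\|Y_k\|_F\le\|D_k-D_{k-\ell_k}\|_F\le2h\ell_k\le\ell_k .
$$

Condition on any history in which readouts $0,\dots,k-1$ are accurate and frames $0,\dots,k$ satisfy $\|M^{-1}\|\le\kappa$. The hypotheses of Proposition 2 and Lemma 2 then hold, so readout $k$ is inaccurate with probability at most $\beta$. Summing over the first inaccurate readout, the probability of an admissible run with an inaccurate readout is at most $T\beta$. In every other admissible run, (12) holds with $k=T$. ∎

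### 6.2 Recovering an exactly feasible solution

The last frame determines a feasible pair through (3), but Phase 1 does not compute it. We approximate it in nullspace coordinates as in [1], using standard iterative refinement on the untransposed system.

**Proposition 3.** *Let $(R,\nu)$ be a centered frame with $\epsilon/4\le\nu\le\epsilon/2$ and $\|M^{-1}\|\le\kappa$. A strictly feasible $\epsilon$-optimal solution can be computed in $T'=\mathcal O(\log(n\kappa\nu_0/\epsilon))$ rounds, with failure probability at most $T'\beta$. Each round takes $\widetilde{\mathcal O}(n^2)$ solver calls and $\widetilde{\mathcal O}(n^4)$ arithmetic operations.*

*Proof.* For $\lambda=(\lambda_1,\lambda_2)\in\mathbb R^{N-m}\times\mathbb R^m$, define
$$
X(\lambda)=X_0+\frac{\sqrt\nu}{\mu_1}\operatorname{smat}(Q_2\lambda_1),\quad
y(\lambda)=y_0+\frac{\sqrt\nu}{\mu_2}\lambda_2,\quad
S(\lambda)=S_0-\frac{\sqrt\nu}{\mu_2}\operatorname{smat}(\mathcal A_s^\top\lambda_2).
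$$
These are exactly the triples that satisfy the linear constraints. Write $\widetilde X=\nu^{-1/2}R^{-1}XR^{-\top}$ and $\widetilde S=\nu^{-1/2}R^\top SR$. Then
$$
\widetilde X(\lambda)=\widetilde X_0+\operatorname{smat}(M_1\lambda_1),\qquad\widetilde S(\lambda)=\widetilde S_0+\operatorname{smat}(M_2\lambda_2).
$$
Let $\lambda^*$ represent the pair (3), whose scaled matrices are $I+D$ and $I-D$. Adding the two equations gives
$$
M\lambda^*=r,\qquad r=\operatorname{svec}(2I-\widetilde X_0-\widetilde S_0).
$$

It suffices to find $\lambda$ with $\|\lambda-\lambda^*\|\le\gamma$. Indeed, $\widetilde X(\lambda)$ and $\widetilde S(\lambda)$ are then within $2\gamma$ of $I$ in operator norm. So they are positive definite, and $X(\lambda)\bullet S(\lambda)\le(1+2\gamma)^2n\nu\le n\epsilon$.

To bound $\lambda^*$, note that $\widetilde X_0-(I+D)$ is orthogonal to $\widetilde S_0-(I-D)$. Hence
$$
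(1-\gamma)\operatorname{tr}(\widetilde X_0+\widetilde S_0)\le\widetilde X_0\bullet(I-D)+\widetilde S_0\bullet(I+D)=\frac{n\nu_0}{\nu}+n-\|D\|_F^2\le\frac{8n\nu_0}{\epsilon}.
$$
Since $\widetilde X_0,\widetilde S_0\succ0$, it follows that $\|r\|\le11n\nu_0/\epsilon$.

We maintain $\lambda$ and a bound $\tau\ge\|\lambda^*-\lambda\|$, starting from $\lambda=0$ and $\tau=11\kappa n\nu_0/\epsilon$. In each round we compute $w=(r-M\lambda)/\tau$ in $\mathcal O(n^4)$ operations and store it. Both $x=M^{-1}w=(\lambda^*-\lambda)/\tau$ and $w$ have norm at most $1$, so Lemma 1 gives an $\mathcal O(1)$-encoding of $\phi(x)$.

Apply Lemma 2 to $\operatorname{smat}(\phi(x))$ with $\rho=1$ and $\eta=1/(4\sqrt n)$. With $\widetilde{\mathcal O}(n^2)$ solver calls, this yields $\bar x$ with $\|\bar x-\phi(x)\|\le1/4$. Therefore
$$
\|x-\bar x\|\le\frac{\|x\|^3}{1+\|x\|^2}+\frac14\le\frac34 .
$$
Replace $\lambda$ by $\lambda+\tau\bar x$ and $\tau$ by $3\tau/4$. After $T'$ rounds, $\tau\le\gamma$. ∎

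## 7 Complexity

### 7.1 Running time of the QIPM

**Theorem 2.** *Algorithm 1 makes $\widetilde{\mathcal O}(n^2)$ solver calls. It uses $\widetilde{\mathcal O}(n^3\kappa)$ QRAM accesses and quantum gates, and $\widetilde{\mathcal O}(n^4)$ arithmetic operations. The probability that the run is admissible but does not return a strictly feasible $\epsilon$-optimal solution of (1) is at most $1/n$.*

*Proof.* Take $\beta=1/(2n(T+T'))$. The probability bound follows from Theorem 1, Proposition 3 and the allowance for inexact encodings in Section 2.1.

The encoding of $Y_k$ has normalization $\Theta(\sqrt n)$ and takes $\mathcal O(1)$ solver calls. By Lemma 2, iteration $k$ makes $\widetilde{\mathcal O}(n^{1.5}\ell_k)$ calls. Each power of two $\ell\le\Lambda$ occurs as $\ell_k$ for at most $T/\ell+1$ indices $k<T$. There are at most $p$ such powers, so
$$
\sum_{k<T}\ell_k\le p\,(T+\Lambda)=\widetilde{\mathcal O}(\sqrt n).
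$$
Thus Phase 1 makes $\widetilde{\mathcal O}(n^2)$ solver calls, and by Proposition 3 so does Phase 2. Each call costs $\widetilde{\mathcal O}(n\kappa)$.

The classical work in Phase 1 is $\widetilde{\mathcal O}(n^3)$ for all readouts together, and $\widetilde{\mathcal O}(n^3)$ per iteration for updating and storing the frame. This totals $\widetilde{\mathcal O}(n^{3.5})$. Computing $c$ and running Phase 2 take $\widetilde{\mathcal O}(n^4)$ operations. ∎

**Corollary 1.** *For linear optimization with $n$ variables, the same guarantee holds with $\widetilde{\mathcal O}(n)$ solver calls, $\widetilde{\mathcal O}(n^{1.5}\kappa)$ QRAM accesses and $\widetilde{\mathcal O}(n^2)$ arithmetic operations.*

*Proof.* Work with diagonal matrices, so that $N=n$. In Lemma 2, use the basis $B_{0v}/\sqrt n$, the reference amplitude $1/\sqrt n$ and the estimator $\pm2\rho B_{0v}$. This removes the factor $n$ from the number of uses in both phases. The Frobenius norms in Proposition 2 are now at most $\sqrt n$, and each residual in Proposition 3 costs $\mathcal O(n^2)$. ∎

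### 7.2 A lower bound on the number of solver calls

Consider a *controller* that knows the starting point but not the instance. It may send arbitrary messages to a device that holds the instance, and each call to the device returns at most $g$ qubits. Phase 1 has this form with $g=\widetilde{\mathcal O}(1)$, since it touches the data only inside solver calls.

**Theorem 3.** *Let $n$ be even and sufficiently large, and let $\epsilon\le1/50$. Suppose that, on every instance with $X_0=S_0=I$, a controller finds with probability at least $1/2$ a frame with $\nu\le\epsilon$ and $\|D\|\le1/2$. Then it makes $\Omega(n^2\log(1/\epsilon)/g)$ calls in the worst case.*

*Proof.* Let $d=n/2$. For $K\in\mathbb R^{d\times d}$ with $\|K\|\le1$, let $\Gamma$ be the orthogonal projector onto $\{(v,Kv):v\in\mathbb R^d\}$. Take $C=I$ and the single constraint $\Gamma\bullet X=d$. Then $X_0=S_0=I$ is feasible, and every dual slack has the form $S=I-\Gamma+s\Gamma$.

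For a frame as in the statement, the pair (3) is positive definite. By (5), $sd\le X\bullet S\le n\epsilon$, so $0<s\le2\epsilon$.

Suppose that the same frame also serves $K'$, with projector $\Gamma'$ and slack $S'$. By (3), $I-\Gamma'\preceq S'\preceq3S$. For a unit vector $v$ and $u=(v,Kv)$, this gives
$$
\|(I-\Gamma')u\|^2\le3s\|u\|^2\le12\epsilon .
$$
The map $(v_1,v_2)\mapsto v_2-K'v_1$ has norm at most $\sqrt2$, vanishes on the range of $\Gamma'$, and sends $u$ to $(K-K')v$. Hence $\|K-K'\|\le\sqrt{24\epsilon}<5\sqrt\epsilon$.

By comparing volumes, the operator-norm unit ball contains at least $(5\sqrt\epsilon)^{-d^2}$ matrices at mutual distance at least $5\sqrt\epsilon$. The controller's frame identifies which of them the device holds. So the controller recovers a message of
$$
k=\Big\lfloor\frac{n^2}8\log_2\frac1{25\epsilon}\Big\rfloor
$$
bits with probability at least $1/2$. Nayak and Salzman [16] proved that, to achieve this, the sender must transmit at least $(k-1)/2$ qubits, regardless of shared entanglement and of communication in the other direction. Each call transmits at most $g$ qubits. ∎

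### 7.3 Comparison with existing algorithms for SDO

Table 1 lists the bounds for dense problems with $m=\Theta(n^2)$, where $\omega$ is the matrix multiplication exponent.

| Reference | Method | QRAM accesses | Arithmetic operations |
|---|---|---|---|
| [17] | Classical robust method | none | $n^{2\omega}+n^{4.5}$ |
| [1] | Classical inexact-feasible method | none | $n^{4.5}\kappa$ |
| [1] | IF-QIPM | $n^{3.5}\kappa^2/\epsilon$ | $n^{4.5}$ |
| [4] | IF-QIPM with refinement | $n^{3.5}\operatorname{poly}(\kappa)$ | $n^{4.5}$ |
| [5] | Dual QIPM | $n^{3.5}\operatorname{poly}(\kappa)$ | included at left |
| Theorem 2 | Amortized tomography | $n^3\kappa$ | $n^4$ |

*Table 1: Running times, without polylogarithmic factors.*

Like [1], we take the basis $Q_2$ as given. It is immediate for problems in inequality form, and otherwise costs $\widetilde{\mathcal O}(n^{2\omega})$ operations once. Given this basis, Theorem 2 improves on the classical bound $n^{2\omega}$ whenever $\kappa$ is polynomially smaller than $n^{2\omega-3}$. Our $n^4$ term comes only from computing $c$ and from making the output exactly feasible.

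The parameter $\kappa$ is not the same number in every row. Ours differs from that of [1] in two ways.

First, we encode $M$ from its stored factors, so (7) is normalized by the norms of those factors. The analysis in [1] uses an encoding of the whole Newton matrix, normalized by its own Frobenius norm. Given such an encoding, Proposition 1(c) allows us to take $\mu_1=\mu_2$ equal to the norm of the unnormalized matrix. Theorem 2 then holds with $\kappa$ bounding the ordinary condition number.

Second, by (5) our iterates lie in a narrow $\infty$-norm neighborhood of the central path, while those of [1] lie in a Frobenius neighborhood. The two methods therefore do not meet identical systems. However, the usual worst-case estimate holds for both. If $\sigma$ is the smallest singular value of $\mathcal A_s$ and $Q_2$, then (3) and (7) give
$$
\|M^{-1}\|\le\frac{\|R\|^2\|R^{-1}\|^2}{\sigma}\le\frac{\|X\|\,\|S\|}{(1-\gamma)^2\sigma\nu}
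$$
at every centered frame. The reduction from $n^{2.5}$ to $n^2$ solver calls is unaffected by either difference, since $\kappa$ enters that count only through logarithms.

## 8 Conclusion

Up to logarithmic factors, a QIPM can follow the entire central path of an SDOP for the tomography cost of one Newton direction, and no method that sees only the solver's output can do better. With a nullspace basis available, this gives nearly linear total time on dense problems with $\kappa\le n$. The remaining dependence on $\kappa$ is that of a single linear solve, and it can still be large near optimality. We leave open whether the same readout cost can be achieved with iterates confined to the Frobenius neighborhood.

## References

[1] B. Augustino, G. Nannicini, T. Terlaky, L. F. Zuluaga. Quantum interior point methods for semidefinite optimization. *Quantum* 7, 1110, 2023.

[2] J. van Apeldoorn, A. Cornelissen, A. Gilyén, G. Nannicini. Quantum tomography using state-preparation unitaries. *SODA*, 2023.

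[3] I. Kerenidis, A. Prakash. A quantum interior point method for LPs and SDPs. *ACM Transactions on Quantum Computing* 1, 2020.

[4] M. Mohammadisiahroudi, B. Augustino, P. Sampourmahani, T. Terlaky. Quantum computing inspired iterative refinement for semidefinite optimization. arXiv:2312.11253.

[5] B. Huang, S. Jiang, Z. Song, R. Tao, R. Zhang. A faster quantum algorithm for semidefinite programming via robust IPM framework. arXiv:2207.11154.

[6] S. Apers, S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.

[7] F. Permenter. A geodesic interior-point method for linear optimization over symmetric cones. *SIAM Journal on Optimization* 33, 2023.

[8] Y. T. Lee, A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[9] M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. *Journal of the ACM* 68, 2021.

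[10] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.

[11] L. Lin, Y. Tong. Optimal polynomial based quantum eigenstate filtering with application to solving quantum linear systems. *Quantum* 4, 361, 2020.

[12] A. M. Dalzell. A shortcut to an optimal quantum linear system solver. arXiv:2406.12086.

[13] M. Guţă, J. Kahn, R. Kueng, J. A. Tropp. Fast state tomography with optimal error bounds. *Journal of Physics A* 53, 2020.

[14] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019. Numbering as in arXiv:1806.01838.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.

[16] A. Nayak, J. Salzman. Limits on the ability of quantum states to convey classical messages. *Journal of the ACM* 53, 2006.

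[17] B. Huang, S. Jiang, Z. Song, R. Tao, R. Zhang. Solving SDP faster: a robust IPM framework and efficient implementation. *FOCS*, 2022.
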